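# A Short Convergence Proof for the PH⁺ Conjugate Gradient Method with Restricted Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence results of Chen and Zhao for the PH⁺ method are derived from one orthogonal projection, which replaces the usual growth estimate for the squared norm of the search direction. The level set is assumed bounded and the gradient Lipschitz continuous on it. With weak Wolfe–Powell steps, $\liminf\|g_k\|=0$ is proved for $\mu_1\le\mu_2$. With strong Wolfe–Powell steps and $\mu_2>\mu_1\sigma/(1-\sigma)$, it is proved for $\mu_1\le\mu_3$, and also for constant parameters with $\mu_1\le\mu_2+\mu_3$. A quadratic example shows that the condition $\mu_2>\mu_1\sigma/(1-\sigma)$ alone does not give convergence.

**Key words:** unconstrained optimization, conjugate gradient method, Wolfe–Powell conditions, global convergence

The PH⁺ method was introduced by Chen and Zhao [1] in 2008 for minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$. With $g_k=g(x_k)$, the iteration reads

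$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{0.1}$$

Fix $0<\delta<\sigma<1$. A step $\alpha_k>0$ is a weak Wolfe–Powell (WWP) step if

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{0.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{0.3}$$

It is a strong Wolfe–Powell (SWP) step if, in addition,

$$g_{k+1}^Td_k\le-\sigma g_k^Td_k.\tag{0.4}$$

Put $z_k=(g_k-g_{k-1})^Td_{k-1}$. The Fletcher–Reeves and Dai–Yuan formulas are $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$ and $\beta_k^{DY}=\|g_k\|^2/z_k$. The PH⁺ formula is

$$\beta_k=\max\left\{0,\ \frac{\mu_{1k}\|g_k\|^2-\mu_{4k}|g_k^Tg_{k-1}|}{\mu_{2k}|z_k|+\mu_{3k}\|g_{k-1}\|^2}\right\}.\tag{0.5}$$

Its four parameters are positive and may depend on $k$. In [1] they are subject to

$$\mu_{2k}>\frac{\sigma}{1-\sigma}\,\mu_{1k}.\tag{0.6}$$

Global convergence means that either some $g_k$ vanishes or

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{0.7}$$

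Zoutendijk [2] proved global convergence of the FR method with exact steps. Al-Baali [3] treated SWP steps with $\sigma<1/2$, and Gilbert and Nocedal [4] extended his result to $|\beta_k|\le\beta_k^{FR}$. Dai and Yuan treated WWP steps, first for $\beta_k^{DY}$ [5] and then for $-\frac{1-\sigma}{1+\sigma}\le\beta_k/\beta_k^{DY}\le1$ [6]. In [7] they joined the FR and DY methods by writing $\beta_k$ as a ratio of consecutive weights. Recently Lucambio Pérez and Prudente [8, Theorem 4.3] gave a criterion, valid also for vector objectives, in which $\beta_k$ is only bounded by such a ratio.

Chen and Zhao state two convergence theorems for (0.5). Their Theorem 2.3 assumes SWP steps, $\mu_{1k}\le\mu_{3k}$ and a uniform version of (0.6). Their Theorem 2.2 is deduced from [6]. That deduction needs $\beta_k\le\beta_k^{DY}$, which they verify under the hypothesis $\mu_1\le\mu_2$. This hypothesis is missing from the printed Theorem 2.2, and we show that the statement is false without it. We therefore prove that theorem with the hypothesis restored.

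The proofs in [3–6], of [8, Theorem 4.3] and of [1, Theorem 2.3] follow a common plan. One supposes that (0.7) fails, expands $\|d_k\|^2$, and estimates the cross term or completes a square. One then derives a linear growth bound and compares with the harmonic series. Here these steps are replaced by projecting (0.1) orthogonally to $g_k$, so that no cross term arises. The same direct argument gives both theorems of [1], and it quotes no convergence result.

The weights are an idea of [5, 7], used in inequality form in [8], and estimate (2.2) below is Zoutendijk's. For exact steps, the triangle formed by $g_k$, $d_k$ and $\beta_kd_{k-1}$ was used by Powell [9]. Related criteria involving products of the $\beta_k$ appear in [10].

Section 1 establishes descent and exhibits the weights. Section 2 proves convergence, Section 3 gives the counterexample, and Section 4 concludes.

## 1 Algorithm

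In this section $\beta_k$ is given by (0.5), and we consider the iterations before any gradient vanishes. Write $a_k=-g_k^Td_k$, so that $a_1=\|g_1\|^2$ and $z_k=g_k^Td_{k-1}+a_{k-1}$. By (0.1), $a_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}$ for $k\ge2$, that is,

$$a_k-\beta_ka_{k-1}=\|g_k\|^2-\beta_kz_k.\tag{1.1}$$

All that we need from (0.5) is

$$\beta_k\ge0,\qquad \beta_k\left(\mu_{2k}|z_k|+\mu_{3k}\|g_{k-1}\|^2\right)\le\mu_{1k}\|g_k\|^2.\tag{1.2}$$

**Theorem 1.1** If SWP steps are used and (0.6) holds, then for all $k\ge2$,

$$a_k\ge\left(1-\frac{\mu_{1k}}{\mu_{2k}}\,\frac{\sigma}{1+\sigma}\right)\|g_k\|^2\ge\frac{2\sigma}{1+\sigma}\|g_k\|^2.\tag{1.3}$$

In particular, $a_k\ge\sigma\|g_k\|^2$ for all $k\ge1$.

**Proof** Let $p=g_k^Td_{k-1}$. By (0.4), $p\le\sigma a_{k-1}=\sigma(z_k-p)$, so $p\le\frac{\sigma}{1+\sigma}z_k$. By (1.2), $\beta_kz_k\le(\mu_{1k}/\mu_{2k})\|g_k\|^2$. Since $a_k=\|g_k\|^2-\beta_kp$, the first inequality follows. The second follows from (0.6). ∎

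**Theorem 1.2** Suppose that one of the following holds throughout the iteration:

(a) WWP steps are used and $\mu_{1k}\le\mu_{2k}$;

(b) SWP steps are used, (0.6) holds, and $\mu_{1k}\le\mu_{3k}$;

(c) SWP steps are used, (0.6) holds, and the parameters are constants with $\mu_1\le\mu_2+\mu_3$.

Then there are numbers $w_k$ and a constant $C>0$ such that

$$0<w_k\le Ca_k\quad(k\ge1),\qquad |\beta_k|\,w_{k-1}\le w_k\quad(k\ge2).\tag{1.4}$$

**Proof** (a) Take $w_k=a_k$ and $C=1$. By (1.2), $\beta_kz_k\le\|g_k\|^2$, so (1.1) gives $a_k\ge\beta_ka_{k-1}$. Positivity follows by induction, because $a_k=\|g_k\|^2$ when $\beta_k=0$.

(b) Take $w_k=\|g_k\|^2$. Then (1.2) gives $\beta_kw_{k-1}\le w_k$, and Theorem 1.1 allows $C=1/\sigma$.

(c) Take $w_k=\mu_2a_k+\mu_3\|g_k\|^2$. Theorem 1.1 gives $0<w_k\le(\mu_2+\mu_3/\sigma)a_k$. By (1.1) and (1.2),

$$w_k-\beta_kw_{k-1}=(\mu_2+\mu_3)\|g_k\|^2-\beta_k\left(\mu_2z_k+\mu_3\|g_{k-1}\|^2\right)\ge0.\qquad∎$$

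The algorithm below is that of [1], with either line search allowed.

**Algorithm 1.1**

Step 0 Choose $x_1\in\mathbb R^n$ and put $k=1$.

Step 1 Stop if $g_k=0$. Otherwise form $d_k$ from (0.1) and (0.5).

Step 2 Choose a WWP or SWP step $\alpha_k$, as prescribed, and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3 Increase $k$ by one and return to Step 1.

**Remark 1.1** By (1.4), every $d_k$ is a descent direction in cases (a)–(c). If $f$ is continuously differentiable and bounded below, an SWP step exists along any descent direction [11, Lemma 3.1]. Step 2 can then always be carried out.

**Remark 1.2** Theorem 1.1 contains the sufficient descent result [1, Theorem 1.1], which has $\sigma/(1-\sigma)$ in place of $\sigma/(1+\sigma)$ in the middle term of (1.3). The better constant is the reason that no uniform version of (0.6) is needed in (b).

## 2 Global convergence results

The assumptions on the continuously differentiable function $f$ are those of [1].

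**Assumption A** $\Omega=\{x: f(x)\le f(x_1)\}$ is a bounded set.

**Assumption B** The gradient $g$ is Lipschitz continuous on $\Omega$, with constant $L>0$.

Assumption A is used only to ensure that $f$ is bounded below. Let $\theta_k$ be the angle between $d_k$ and $-g_k$, so that $a_k/\|d_k\|=\|g_k\|\cos\theta_k$.

**Theorem 2.1** Let Assumptions A and B hold. Consider an infinite iteration (0.1) with WWP steps and any real numbers $\beta_k$. If (1.4) holds for some $w_k$ and $C>0$, then

$$\sum_{k\ge1}\cos^2\theta_k=\infty,\tag{2.1}$$

and (0.7) holds.

**Proof** By (1.4), $a_k>0$, so (0.2) keeps the iterates in $\Omega$. Condition (0.3) and Assumption B give

$$(1-\sigma)a_k\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

Hence $f(x_k)-f(x_{k+1})\ge\delta\alpha_ka_k\ge\delta(1-\sigma)L^{-1}a_k^2/\|d_k\|^2$. Since $f$ is bounded below, summation yields

$$\sum_{k\ge1}\|g_k\|^2\cos^2\theta_k<\infty.\tag{2.2}$$

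Put $h_k=w_k/\|d_k\|$. Then $0<h_k\le C\|g_k\|\cos\theta_k$, so $h_k\to0$.

The vectors $d_k$ and $\beta_kd_{k-1}$ have the same component orthogonal to $g_k$. Therefore $\|d_k\|\sin\theta_k\le|\beta_k|\,\|d_{k-1}\|$, and (1.4) gives

$$h_k\ge h_{k-1}\sin\theta_k.\tag{2.3}$$

It follows that, for $k>m\ge1$,

$$\frac{h_k^2}{h_m^2}\ \ge\prod_{j=m+1}^k(1-\cos^2\theta_j)\ \ge\ 1-\sum_{j=m+1}^k\cos^2\theta_j.$$

Letting $k\to\infty$ shows that every tail of $\sum\cos^2\theta_j$ is at least $1$. This proves (2.1). Together, (2.1) and (2.2) give (0.7). ∎

Theorems 1.2 and 2.1 immediately give the main result.

**Theorem 2.2** Let Assumptions A and B hold. In each of the cases (a), (b), (c) of Theorem 1.2, Algorithm 1.1 generates descent directions, and it either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

Case (a) is [1, Theorem 2.2] with its missing hypothesis restored, for both line searches. Case (b) is [1, Theorem 2.3] without its uniformity assumption. Case (c) includes the choice $\sigma=0.1$, $(\mu_1,\mu_2,\mu_3,\mu_4)=(3,2,1,1)$ used in the experiments of [1], which satisfies neither $\mu_1\le\mu_2$ nor $\mu_1\le\mu_3$.

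**Remark 2.1** The theorem of Dai and Yuan [6], quoted without proof as [1, Theorem 2.1], also follows. Let WWP steps be used, and let $-c\le\beta_k/\beta_k^{DY}\le1$ with $c=(1-\sigma)/(1+\sigma)$. Suppose inductively that $a_{k-1}>0$, so that $z_k\ge(1-\sigma)a_{k-1}>0$. If $\beta_k\ge0$, the proof of Theorem 1.2(a) applies, since $\beta_kz_k\le\|g_k\|^2$. If $\beta_k<0$, then (1.1) gives

$$a_k-|\beta_k|a_{k-1}=\|g_k\|^2-|\beta_k|(2a_{k-1}-z_k)\ge\|g_k\|^2-|\beta_k|z_k/c\ge0.$$

Thus (1.4) holds with $w_k=a_k$, and Theorem 2.1 covers every run to which the quoted theorem applies.

**Remark 2.2** Besides (1.4), the criterion [8, Theorem 4.3] requires, for a scalar objective, that $\beta_k\ge0$ and that $w_k/\|g_k\|^2$ stay away from zero. Its hypotheses therefore imply sufficient descent. Theorem 2.1 needs neither requirement, which lets it treat case (a) together with the others. It makes no claim about the vector problems of [8].

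## 3 A counterexample

We show that Assumptions A and B, SWP steps and (0.6) do not by themselves imply (0.7). Failure of convergence when $\beta_k$ may exceed $\beta_k^{FR}$ by a constant factor is a known phenomenon [4]. The example produces it within (0.5). Take

$$f(x)=\tfrac12x^THx,\qquad H=\operatorname{diag}(1,3),\qquad x_1=(3,1)^T,$$

$$\delta=0.01,\qquad\sigma=0.1,\qquad(\mu_1,\mu_2,\mu_3,\mu_4)=(25,3,1,1).$$

Assumptions A and B hold, and (0.6) reads $3>25/9$. Also $2f(x)\le\|g(x)\|^2\le6f(x)$ for all $x$.

Use exact line searches. Then $g_k^Td_{k-1}=0$, $a_k=\|g_k\|^2$ and $z_k=\|g_{k-1}\|^2$. With $q_k=\|g_k\|^2/\|d_k\|$, we have

$$f(x_k)-f(x_{k+1})=\tfrac12\alpha_ka_k=\frac{\|g_k\|^4}{2d_k^THd_k}\le\tfrac12q_k^2.\tag{3.1}$$

In particular, these steps are SWP steps. Direct calculation gives $f(x_1)=6$, $q_1^2=18$, $x_2=(3/2,-1/2)^T$ and $f(x_2)=3/2$.

We claim that, for all $k\ge1$,

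$$q_k\le5^{1-k}q_1\qquad\text{and}\qquad f(x_{k+1})\ge1.\tag{3.2}$$

This is true for $k=1$. Let $k\ge2$ and assume it for all smaller indices. Then $\|g_k\|^2\ge2$ and $\|g_{k-1}\|^2\le36$, so $|g_k^Tg_{k-1}|\le5\|g_k\|^2$. Hence

$$\beta_k\ge\frac{(25-5)\|g_k\|^2}{(3+1)\|g_{k-1}\|^2}=5\,\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

Since $g_k$ is orthogonal to $d_{k-1}$, we have $\|d_k\|\ge\beta_k\|d_{k-1}\|$, and so $q_k\le q_{k-1}/5$. By (3.1),

$$f(x_{k+1})\ge\frac32-\frac12\sum_{j=2}^kq_j^2\ge\frac32-9\sum_{i\ge1}25^{-i}=\frac98.$$

This proves (3.2). Consequently $\|g_k\|^2\ge2$ for every $k$, and [1, Theorem 2.2] does not hold as printed.

## 4 Conclusions and future work

Under Assumptions A and B, convergence of the PH⁺ method in cases (a)–(c) rests on the single inequality $h_k\ge h_{k-1}\sin\theta_k$. The line search forces $h_k\to0$, and by this inequality that can happen only if $\sum\cos^2\theta_k$ diverges. Section 3 shows that some restriction beyond (0.6) is necessary. We have not determined the exact set of parameters that guarantee convergence. It may depend on $\mu_4$, whose size plays no part in our proof.
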